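# LOCAL SEARCH IS AN APPROXIMATION SCHEME FOR THE TRAVELING SALESPERSON PROBLEM IN THE EUCLIDEAN PLANE

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every fixed $j$, a $j$-optimal tour through points in the Euclidean plane can be longer than an optimal tour by an unbounded factor. We show that a neighborhood of exponential size removes this defect. For every $\varepsilon\in(0,1]$ we give a neighborhood that does not depend on the distances, can be searched exactly in time $n^{O(1/\varepsilon)}$, and has only $(1+\varepsilon)$-approximate local optima on every set of $n$ distinct points in the plane. If no three points are collinear, a simple pivoting rule reaches this quality from any starting tour in polynomially many moves. Exponential size is necessary: for some $\delta=\delta(\varepsilon)>0$ and all large even $n$, every distance-independent neighborhood with at most $2^{\delta n}$ members has a local optimum in the plane with ratio at least $2-\varepsilon$. The guarantee extends to closed walks through terminals in planar graphs and, with quasi-polynomial search time, to Euclidean spaces of any fixed dimension.

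## 1. Introduction

An instance of the Traveling Salesperson Problem (TSP) is given by a set $P$ of $n\ge 3$ cities and a cost $c(e)\geq 0$ for each edge $e$ of the complete graph on $P$. A *tour* $S$ is a Hamiltonian cycle, and its cost is $c(S):=\sum_{e\in S}c(e)$. We write $S^*$ for a tour of minimum cost. In a *Euclidean* instance the cities are distinct points, and $c(pq)$ is their distance $|pq|$.

A *neighborhood function* $N$ assigns a set $N(S)$ of tours to every tour $S$. Following Orlin, Punnen, and Schulz (2004), we require $N$ to be independent of the costs. A tour $S$ is a *local optimum* if no member of $N(S)$ is cheaper. The *locality gap* of $N$ on a class of instances is the supremum of $c(S)/c(S^*)$ over all their local optima $S$. The best-known example is the $j$-opt neighborhood, which allows the exchange of up to $j$ edges. For every fixed $j\ge2$, its locality gap in the Euclidean plane is $\Theta(\log n/\log\log n)$ (Brodowsky, Hougardy, and Zhong 2023; see also Chandra, Karloff, and Tovey 1999).

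Very large-scale neighborhood search tries to do better by using neighborhoods of exponential size that can still be searched in polynomial time. Many are known for the TSP (Deineko and Woeginger 2000; Ahuja et al. 2002). Orlin et al. (2004) proved that an approximate local optimum can be found with polynomially many searches, however large the neighborhood is. Their Theorem 4.3 also turns a locality gap $\alpha$, valid for all nonnegative costs, into an $(\alpha+\varepsilon)$-approximation algorithm. The exponential TSP neighborhoods that they discuss come with no such guarantee. This leaves open the question that motivates these neighborhoods: how good can their local optima be made?

We show that in the plane they can be made arbitrarily good. A *hierarchy* on a finite set $V$ is the family of all sets that occur when one starts from the singletons and repeatedly merges two current parts until only $V$ remains. For a multigraph $H$, let $\delta_H(X)$ be the set of edges with exactly one end in $X$. The *carving width* $\operatorname{cw}(H)$ is the least $k$ such that some hierarchy on $V(H)$ satisfies $|\delta_H(X)|\le k$ for all its members $X$ (Seymour and Thomas 1994). Let $S+T$ denote the multigraph formed by the edges of two tours, and define

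$$N_k(S):=\{\,T:\ T\text{ is a tour and }\operatorname{cw}(S+T)\le k\,\}.$$

This definition involves neither distances nor coordinates. Merging the cities one by one in the order of $S$ shows that $N_4(S)$ contains $S$ and all tours that are pyramidal with respect to $S$. It also shows that $N_{j+4}(S)$ contains the $j$-opt neighborhood.

**Related Work.** Papadimitriou and Steiglitz (1977) ruled out a bounded locality gap for polynomially searchable neighborhoods under arbitrary costs, unless P = NP. Cohen-Addad and Mathieu (2015) proved that exchanges of bounded size give near-optimal tours for uniformly random points. We know of no earlier polynomially searchable neighborhood whose local optima are near-optimal on every point set in the plane.

Approximation schemes for the Euclidean TSP are due to Arora (1998) and Mitchell (1999). They rely on geometric dissections, as do the much faster schemes of Kisfaludi-Bak, Nederlof, and Węgrzycki (2021) and Mömke and Zhou (2024). We do not improve these running times. What is new here is the guarantee for every local optimum.

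Several ingredients of our proof have precedents. Cook and Seymour (2003) optimized over the union of given tours when this union has small branchwidth. Cygan, Kowalik, and Socała (2017) used tree decompositions to search the $j$-opt neighborhood. Closest to our search procedure is the subexponential exact algorithm of Klein and Marx (2014) for tours through terminals in planar graphs. They bound the treewidth of the union of a locally optimal and an optimal tour, and run a dynamic program over unions of few segments of the former. Our dynamic program uses the same kind of states.

Cutting the union of a local and a global optimum into pieces, and averaging over the resulting exchanges, is the method of Mustafa and Ray (2010), Chan and Har-Peled (2012), and Cohen-Addad, Klein, and Mathieu (2019). Their pieces have bounded size, which cannot suffice for the TSP. Ours have bounded diameter in the dual graph and may be arbitrarily large. We obtain them from the decomposition of Klein, Plotkin, and Rao (1993). Paying for the edges between layers of the dual graph is an idea of Klein (2008).

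**Our Results.** In Section 2 we show that $N_k$ can be searched in time $n^{O(k)}$ and has locality gap $1+O(1/k)$ in the Euclidean plane as $k\to\infty$, uniformly in $n$. For points in general position, iterative improvement with a simple pivoting rule and a bound on the number of moves is a deterministic polynomial-time approximation scheme.

In Section 3 we prove that no neighborhood of size $2^{o(n)}$ has locality gap below $2$ in the plane, regardless of the time spent constructing or searching it. Since $|N_k(S)|=2^{O(n)}$ for fixed $k$, singly exponential size is both necessary and sufficient for a gap close to $1$.

Section 4 treats other geometries in the plane, planar graphs, and higher dimensions. In higher dimensions our proof requires $k$ to be polylogarithmic in $n$.

## 2. A Local Search Approximation Scheme

Our main result is the following.

**Theorem 2.1.** *There is an absolute constant $\gamma$ with the following property. Let $0<\varepsilon\le1$ and $k\ge\gamma/\varepsilon$. If $S$ is a tour through distinct points in the Euclidean plane and is locally optimal with respect to $N_k$, then $c(S)\le(1+\varepsilon)\,c(S^*)$.*

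To prove it, we draw $S$ and $S^*$ together and divide the faces of the drawing into classes. For each class we build a tour that follows $S^*$ inside the class and $S$ outside it. These tours belong to $N_k(S)$, and their gains add up to almost $c(S)-c(S^*)$. Before carrying this out, we verify that the neighborhood can be searched.

**Lemma 2.2.** *For arbitrary costs and $k\geq4$, a cheapest tour in $N_k(S)$ can be found with $n^{O(k)}$ operations.*

*Proof.* We may assume $k\le 2n$. A *state* is a triple $(X,F,M)$ in which

- $X$ is a nonempty proper subset of $P$;
- $F$ is a set of edges with exactly one end in $X$, and $|\delta_S(X)|+|F|\le k$;
- $M$ is a partition of $F$ into pairs.

The set $\delta_S(X)$ determines $X$ up to complementation, so there are $n^{O(k)}$ states.

An edge set $A$ inside $X$ *realizes* the state if three conditions hold. Every city of $X$ has degree two in $A\cup F$. The components of $(X,A)$ are paths, and the two edges of $F$ attached to each path form a pair of $M$. Finally, some hierarchy on $X$ satisfies $|\delta_S(Y)|+|\delta_{A\cup F}(Y)|\le k$ for all its members $Y$.

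We compute a cheapest realization of each state in order of increasing $|X|$. Singletons are immediate. Two states $(X_1,F_1,M_1)$ and $(X_2,F_2,M_2)$ are *compatible* if $X_1\cap X_2=\emptyset$ and $F_1,F_2$ contain the same edges between $X_1$ and $X_2$. Their realizations combine to $A_1\cup A_2\cup(F_1\cap F_2)$, whose outgoing edges are $F_1\triangle F_2$. The two states alone determine the number of cycles in the combination and the pairing of its outgoing edges.

If $X_1\cup X_2\ne P$, we accept the combination when it has no cycle and yields a state. If $X_1\cup X_2=P$, we accept it when it is a single cycle. Every accepted combination is a realization or a tour in $N_k(S)$, respectively. Conversely, every realization with $|X|\geq 2$ and every tour in $N_k(S)$ splits in this way at the last merge of its hierarchy. Trying all pairs of states therefore finds a cheapest tour. □

The next observation goes back to Flood (1956). We include a proof that covers collinear cities.

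**Lemma 2.3.** *Let $S$ be a tour through distinct points in the plane that no exchange of at most three edges improves. Then $S$ is a simple polygon, or all cities lie on a line and $S$ is optimal.*

*Proof.* Orient $S$. Suppose that edges $a\to b$ and $u\to v$ without a common end meet at a point $z$. We have $|au|\le|az|+|zu|$ and $|bv|\le|bz|+|zv|$. Unless the edges are collinear, one of these inequalities is strict, and exchanging the edges for $au$ and $bv$ improves $S$. Hence, if $S$ is not simple, two of its edges share a segment of positive length on some line $g$. We call such a segment an *overlap*.

Call a city $v$ *covered* if it lies in the interior of an edge $ab$ contained in $g$. The edges of $v$ meet $ab$, so they lie in $g$. Reinserting $v$ between $a$ and $b$ would improve $S$ unless $v$ lies between its two neighbors. Thus overlaps extend to both sides of every covered city.

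Let $I$ be a maximal segment of $g$ that is a union of overlaps. Its ends are cities, and they are not covered. Both edges of any city $v\in I$ start into $I$. We have just seen this for covered cities, and otherwise both edges of an overlap containing $v$ must end at $v$. None of these edges can pass an end of $I$. Consequently all of $S$ lies in $I$.

In that case, if more than two edges had a common interior point $z$, two of them would have the same direction. The exchange in the first paragraph would then be strictly improving. So $c(S)$ is twice the length of $I$, which is optimal. □

We need two facts about planar graphs. In both, distances count edges. The first is the planar case of the decomposition theorem of Klein, Plotkin, and Rao (1993).

**Lemma 2.4.** *There is an absolute integer constant $\kappa$ with the following property. For every planar multigraph $G$ with nonnegative edge weights and every integer $r\ge1$, the vertices can be partitioned into classes such that*

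(i) *any two vertices of a class are at distance at most $\kappa r$ in $G$;*

(ii) *the edges between different classes carry at most a fraction $1/r$ of the total weight.*

The second is a version of the familiar bound on width in terms of radius (Robertson and Seymour 1984).

**Lemma 2.5.** *Let $H$ be a connected plane multigraph of maximum degree at most four. If all faces are within distance $D$ of one face in the dual graph, then $\operatorname{cw}(H)\le4D+6$.*

*Proof.* Take a spanning tree of depth at most $D$ in the dual graph. The edges of $H$ whose duals are not in this tree form a spanning tree $F$ of $H$. Root $F$ at a leaf, and let $V_v$ be the set of descendants of $v$, including $v$.

If $v$ is not the root, the cut $\delta_H(V_v)$ is dual to a cycle consisting of one edge and a path in the dual tree. Hence $|\delta_H(V_v)|\le 2D+1$. Build $V_v$ from $\{v\}$ by merging in the sets of its at most three children, one after another. At most $4+2(2D+1)$ edges leave each intermediate set. □

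We now construct the exchanges. The statement is phrased for plane graphs so that it can be reused in Section 4.

**Lemma 2.6.** *Let $U$ be a plane multigraph of maximum degree at most four, with edge lengths $\ell\ge0$. Suppose that $U$ is the union of two cycles $\Gamma$ and $\Gamma^*$, each passing through all cities, and that $c(pq)$ is at most the length of every walk in $U$ between cities $p$ and $q$. Let $S$ visit the cities in the order of $\Gamma$.*

*If $r\ge1$ is an integer and $k\ge12\kappa r+42$, then there are tours $T_1,\dots,T_m\in N_k(S)$, with $m$ at most the number of faces of $U$, such that*

$$\sum_{i=1}^m\bigl(c(T_i)-\ell(\Gamma)\bigr)\ \le\ \Bigl(1+\frac4r\Bigr)\ell(\Gamma^*)-\Bigl(1-\frac4r\Bigr)\ell(\Gamma).\tag{2.1}$$

*Proof.* Apply Lemma 2.4 to the dual of $U$, with weights $\ell$. This partitions the faces into classes $Q_1,\dots,Q_m$. Fix one class $Q$. Call an edge of $U$ *inner*, *border*, or *outer* according as two, one, or none of its sides lie in $Q$.

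*Construction.* Let $\Sigma$ and $\Sigma^*$ be the sets of faces enclosed by $\Gamma$ and $\Gamma^*$, and put

$$R:=(\Sigma^*\cap Q)\cup(\Sigma\setminus Q).$$

The set $\partial R$ of edges with exactly one side in $R$ has even degree at every vertex. It agrees with $\Gamma^*$ on inner edges and with $\Gamma$ on outer edges. Obtain a multigraph $W$ from $\partial R$ by adding two copies of every border edge not in $\partial R$. All degrees remain even.

We claim that all cities lie in one component of $W$. Otherwise, some inclusion-minimal edge cut of $U$ separates two cities and avoids $W$. This cut is a cycle of the dual graph. It contains no border edge, so its edges are all inner or all outer. On the other hand, it contains an edge of $\Gamma^*$ and an edge of $\Gamma$, because both cycles pass through both cities. One of these edges therefore belongs to $W$, a contradiction.

Discard the other components of $W$. Traverse an Euler tour of $W$ and list the cities in order of first appearance. This gives a tour $T$ whose edges correspond to edge-disjoint walks in $W$. In particular, $c(T)\le\ell(W)$.

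*Width.* Let $H$ be the subgraph of $U$ formed by the edges that occur in $\Gamma$ or $W$. It is connected. We claim that all its faces are within dual distance $\kappa r+2$ of one face. This is clear if $H=\Gamma$, so assume $H\neq\Gamma$.

Fix a face in $Q$, and let $f$ be the face of $H$ containing it. Every edge of $H$ outside $\Gamma$ is inner or border, so it lies on a face in $Q$. Deleting edges only merges faces and does not increase dual distances. Hence every such edge lies on a face of $H$ within distance $\kappa r$ of $f$. As degrees are at most four, all faces at either end of the edge are within distance $\kappa r+2$ of $f$.

Every face of $H$ has such an end on its boundary. If not, its boundary would contain only vertices of $\Gamma$ that have degree two in $H$. It would then run around all of $\Gamma$, and connectivity would give $H=\Gamma$. This proves the claim.

By Lemma 2.5, some hierarchy on $V(H)$ has $|\delta_H(X)|\le4\kappa r+14$ for all members $X$. The nonempty sets $X\cap P$ form a hierarchy on $P$. The edges of $S$ and $T$ correspond to edge-disjoint walks in $\Gamma$ and $W$, respectively, and $W$ uses each edge at most twice. Therefore

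$$|\delta_{S+T}(X\cap P)|\le|\delta_\Gamma(X)|+|\delta_W(X)|\le3\,|\delta_H(X)|\le k,$$

and so $T\in N_k(S)$.

*Cost.* Let $T_i$ be the tour built for $Q_i$, and let $I_i$ and $B_i$ be the sets of inner and border edges of that class. Then

$$c(T_i)-\ell(\Gamma)\le\ell(\Gamma^*\cap I_i)-\ell\bigl(\Gamma\cap(I_i\cup B_i)\bigr)+2\ell(B_i).$$

Each edge of $U$ is either inner for exactly one class or border for exactly two. By Lemma 2.4, the edges of the second kind have total length at most $(\ell(\Gamma)+\ell(\Gamma^*))/r$. Summing over $i$ gives (2.1). □

*Proof of Theorem 2.1.* Put $r:=\lceil20/\varepsilon\rceil$ and $\beta:=(r+4)/(r-4)$, so that $\beta\le1+\varepsilon/2$. Choose $\gamma$ so that $k\ge\gamma/\varepsilon$ implies $k\ge12\kappa r+42$. Then $N_k$ contains the 3-opt neighborhood. By Lemma 2.3, we may assume that $S$ and $S^*$ are simple polygons.

No city lies in the interior of an edge of either polygon. Thus an edge of $S$ and an edge of $S^*$ with a common interior point either coincide or cross. Let $U$ be the plane graph formed by the two polygons, with vertices at the cities and crossings and with Euclidean edge lengths. It satisfies the hypotheses of Lemma 2.6. Each edge of $S$ crosses at most $n-3$ edges of $S^*$, so Euler's formula shows that $U$ has at most $n^2$ faces.

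The right-hand side of (2.1) equals $-(1-4/r)\bigl(c(S)-\beta c(S^*)\bigr)$. If $c(S)>\beta c(S^*)$, a cheapest tour $T\in N_k(S)$ therefore satisfies

$$c(S)-c(T)\ \ge\ \frac{c(S)-\beta\,c(S^*)}{2n^2}\ >\ 0.\tag{2.2}$$

This contradicts local optimality. □

We turn to the number of moves. The derivation of (2.2) used local optimality only to know that $S$ is simple. The inequality thus holds for every simple polygon $S$ with $c(S)>\beta c(S^*)$. This suggests the algorithm in Figure 1, in which every move goes to a cheaper member of $N_k(S)$.

> **Input:** Points in the plane, no three collinear; a tour $S$; accuracy $\varepsilon\in(0,1]$.
>
> **Step 1:** Set $k:=\lceil\gamma/\varepsilon\rceil$.
>
> **Step 2:** Repeat $\lceil2n^2\ln(n/\varepsilon)\rceil$ times:
>
> (a) while two edges of $S$ cross, remove that crossing by a 2-opt move;
>
> (b) find a cheapest $T\in N_k(S)$, and set $S:=T$ if $c(T)<c(S)$.
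>
> **Step 3:** Return $S$.

**Figure 1.** Algorithm Bounded-Width Search

**Theorem 2.7.** *For $n$ points in the plane with no three collinear, and for any starting tour, Algorithm Bounded-Width Search returns a tour of length at most $(1+\varepsilon)c(S^*)$. It makes $O(n^5\log(n/\varepsilon))$ moves and uses $n^{O(1/\varepsilon)}$ operations.*

*Proof.* For points with no three collinear, every sequence of moves as in Step 2(a) has length $O(n^3)$ (van Leeuwen and Schoone 1981). Together with Lemma 2.2, this gives the bounds on moves and operations.

No edge is longer than $c(S^*)/2$, so initially $c(S)\le nc(S^*)/2$. As long as $c(S)-\beta c(S^*)$ is positive, (2.2) shows that each round multiplies it by at most $1-1/(2n^2)$. At the end it is at most $\varepsilon c(S^*)/2$. □

Exact comparison of sums of square roots can be avoided. An additive error $\eta$ in each search raises the final bound by at most $2n^2\eta$. After adjusting $\varepsilon$ by a constant factor, it therefore suffices to know the distances to $O(\log(n/\varepsilon))$ bits relative to the diameter.

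## 3. Negative Results

We first show that no small neighborhood, however it is designed, can replace $N_k$ in Theorem 2.1.

**Theorem 3.1.** *For every $\varepsilon>0$ there is a $\delta>0$ such that the following holds for all sufficiently large even $n$. If $N$ is a cost-independent neighborhood function on $n$ cities with $|N(S)|\le2^{\delta n}$ for all $S$, then some Euclidean instance in the plane has a local optimum $S$ with $c(S)\ge(2-\varepsilon)c(S^*)$.*

*Proof.* We place the cities on two nearby concentric circles. A good tour goes around once, and to do so it must know how the two circles interleave. We make this interleaving random.

Let $n=2M$ and $\rho:=M/(2\pi)$. Fix $h\in(0,1/2]$ with $2/(1+2h)>2-\varepsilon$. We measure angular positions in $\mathbb R/M\mathbb Z$, by arc length on the circle of radius $\rho$. Let $w_0=0,w_1,w_2,\dots$ be a simple random walk on $\mathbb Z$, and put $\tau(j):=\min\{j,M-j\}$. For $0\le j<M$, place

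- city $a_j$ at radius $\rho+h$ and position $j$;
- city $b_j$ at radius $\rho$ and position $j+w_{\tau(j)}/10$.

Let $C$ be the edge set of the two cycles $a_0a_1\cdots a_{M-1}$ and $b_0b_1\cdots b_{M-1}$. For large $M$, each edge of $C$ has length at most $1.1$, and nonconsecutive cities on the same circle are at least $1.7$ apart. Also, $c(C)\ge2M-1$.

For a tour $T$, put $Y:=C\setminus T$ and $Z:=T\setminus C$, so that $|Y|=|Z|$. A *rung* is an edge between the two circles. Let $q$ be the number of rungs of $T$. Call $T$ *short* if $c(T)\le c(C)$. One short tour $S^0$ arises from $C$ by exchanging $a_0a_1$ and $b_0b_1$ for $a_0b_0$ and $a_1b_1$.

A short tour satisfies $1.7(|Z|-q)\le c(Z)\le c(Y)\le1.1|Z|$. It follows that

$$|Z|\le3q\quad\text{and}\quad c(Z)\le4q.\tag{3.1}$$

In particular, at least half of its rungs have length at most $8$. Put $\eta:=h/300$ and $q_0:=128/h^2$.

*Claim 1. For large $M$ and every outcome of the walk, a short tour with $q\le\eta M$ has $q\le q_0$.*

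Assign to each edge $e$ a shortest arc between the positions of its ends. Let $x(e)$ be the length of this arc, and let $\chi(e):=2\rho\sin(x(e)/2\rho)$. Then $c(e)\ge\chi(e)\ge2x(e)/\pi$, and every rung satisfies $c(e)^2\ge\chi(e)^2+h^2$. By (3.1), $x(Z)\le7q$ and $x(Y)\le4q$.

The positions of the cities divide the circle into gaps of length at most one. The number of arcs of $T$ covering a gap has the same parity for all gaps. Since $11q<M$, some gap is covered by no arc of $Y\cup Z$. That gap is covered exactly twice, so the parity is even. At most one gap is uncovered, because $T$ is connected. Hence $x(T)\ge2M-2=x(C)-2$, that is,

$$x(Z)\ge x(Y)-2.$$

For $e\in Z$ we have $x(e)\le7\eta M$, and so

$$\chi(e)\ge x(e)\Bigl(1-\frac{x(e)^2}{24\rho^2}\Bigr)\ge(1-81\eta^2)\,x(e).$$

A rung of length at most $8$ satisfies $c(e)-\chi(e)\ge h^2/16$. Moreover, $c(Y)\le(1+h/\rho)x(Y)\le x(Y)+4q/\rho$. For large $M$, these estimates give

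$$0\ge c(Z)-c(Y)\ge-2+q\Bigl(\frac{h^2}{32}-600\eta^2-\frac4\rho\Bigr)\ge-2+\frac{qh^2}{64}.$$

This proves Claim 1.

*Claim 2. There is an absolute constant $D$ such that a fixed tour with $q$ rungs is short with probability at most $2^{16}D\,2^{-q/D}$.*

Give the rung $a_ib_j$ the *time* $\tau(j)$. At most four rungs of the tour have the same time. Call a time $t$ a *hit* if one of its rungs has length at most $8$. Such a rung has $x(e)<13$, which leaves at most $300$ values for $w_t$. A hit thus confines $w_t$ to a set of at most $1200$ values determined by the tour. If the tour is short, there are at least $q/8$ hits.

Deal the times that occur, in increasing order, cyclically into $D$ classes. Consecutive times in a class differ by at least $D$. After at least $D$ steps, a simple random walk takes any given value with probability at most $D^{-1/2}$. Choose $D$ with $1200\,D^{-1/2}\le2^{-16}$. Then each time of a class other than the first is a hit with probability at most $2^{-16}$, conditionally on the walk up to the preceding time of that class.

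Apart from its first time, a class contains at most $q/D$ times. If the tour is short, some class has at least $q/(8D)-1$ hits among these. The probability of this event is at most

$$D\cdot2^{q/D}\cdot2^{-16(q/(8D)-1)}=2^{16}D\,2^{-q/D}.$$

This proves Claim 2.

Now let $\mathcal B$ be the set of tours with at most $3q_0$ edges outside $C$. It does not depend on the walk, and its size is polynomial in $M$. Put $\delta:=\eta/(4D)$. The tours in $\mathcal B$ have at most $|\mathcal B|\,2^{\eta M/(2D)}$ neighbors in total. By Claim 2, for large $M$ there is an outcome of the walk for which none of these neighbors is both short and has more than $\eta M$ rungs. Fix such an outcome.

Let $S$ be a cheapest tour in $\mathcal B$. It is short, since $S^0\in\mathcal B$. A cheaper neighbor would also be short and would therefore have at most $\eta M$ rungs. By Claim 1 and (3.1) it would belong to $\mathcal B$, contrary to the choice of $S$. So $S$ is locally optimal.

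Finally, $c(S)\ge2M-1-4q_0$. Walking once around the inner circle, with a radial detour to each outer city, shows that $c(S^*)\le(1+2h)M$. The ratio exceeds $2-\varepsilon$ for large $M$. □

For fixed $k$, the size of $N_k$ matches this bound up to the constant in the exponent.

**Observation 3.2.** *For $k\ge4$, we have $|N_k(S)|\le2^{O(nk\log k)}$.*

*Proof.* Color each edge of $S+T$ by the tour it comes from. Take a hierarchy of width at most $k$, and number the edges leaving each member. The colored multigraph is determined up to isomorphism by the shape of the hierarchy, the colors at the singletons, and the way the numbered edges are joined or passed on at each merge. There are at most $4^n$ shapes and $k^{O(k)}$ choices per merge. For a given $S$, an isomorphism class accounts for at most $2n$ tours $T$. □

Some assumption beyond the triangle inequality is also needed. This follows from the rounding technique of Orlin et al. (2004).

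**Observation 3.3.** *Unless P = NP, there is an $\alpha>1$ such that no polynomially searchable neighborhood has locality gap at most $\alpha$ on all metric instances.*

*Proof.* Suppose that the gap is at most $\alpha$. Start from a tour of cost $K\le2c(S^*)$, and round all costs up to multiples of $\varepsilon K/(2n)$. The instance remains metric. Iterative improvement on it stops after $O(n/\varepsilon)$ moves, at a tour of cost at most $\alpha(1+\varepsilon)c(S^*)$. However, the metric TSP is NP-hard to approximate within some factor greater than one (Papadimitriou and Yannakakis 1993; Arora et al. 1998). □

## 4. Extensions and Variants

**4.1. Other Geometries in the Plane.** The proof of Theorem 2.1 uses only one property of the Euclidean distance: the triangle inequality $|ab|\le|az|+|zb|$ is tight exactly when $z$ lies on the segment $ab$. The theorem therefore holds, with the same neighborhood and constant, for every metric with this property on a convex subset of the plane. Examples are the $\ell_p$-norms with $1<p<\infty$, the hyperbolic plane in the Klein model, and an open hemisphere under central projection.

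**4.2. Planar Graphs.** Let $G=(V,E)$ be a connected plane graph with edge lengths $\ell\ge0$ and a set $P$ of $n\ge3$ terminals. We seek a shortest closed walk through all terminals. A feasible solution is a vector $x\in\{0,\dots,n\}^E$ of multiplicities that describes a connected Eulerian multigraph containing $P$.

We first associate a tour with $x$. Replace each vertex by a small disc and each edge $e$ by $x_e$ parallel strands. Joining consecutive strands in pairs inside each disc gives disjoint simple closed curves. If there are several curves, connectivity implies that some disc contains arcs of two different curves that bound a common region. Reconnecting these two arcs merges the curves and creates no crossing.

Repeating this in a fixed manner produces one simple closed curve $\Gamma(x)$. Mark a point of it inside the disc of each terminal, and let $S(x)$ be the cyclic order of the marks.

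Let $N'_k(x)$ consist of $x$ and of all vectors obtained as follows: choose $T\in N_k(S(x))$, choose a simple path in $G$ between the ends of each edge of $T$, and add the incidence vectors of these paths. This neighborhood does not depend on $\ell$. It can be searched exactly by applying Lemma 2.2 to the shortest-path distances.

**Theorem 4.1.** *Let $0<\varepsilon\le1$ and $k\ge\gamma/\varepsilon$. In a connected plane graph with nonnegative edge lengths, every local optimum with respect to $N_k'$ is within a factor $1+\varepsilon$ of a shortest closed walk through the terminals.*

*Proof.* Let $x$ be locally optimal and $x^*$ optimal. Draw $\Gamma(x^*)$ with its strands alongside those of $\Gamma(x)$ and disjoint from them. Deform it inside the discs, keeping it simple, so that it passes through all marks of $\Gamma(x)$ and meets $\Gamma(x)$ in finitely many points.

The two curves form a 4-regular plane multigraph $U$. Give each edge of $U$ the total length of the strands it contains. A walk in $U$ then projects to a walk of the same length in $G$, so Lemma 2.6 applies with shortest-path distances as costs. By local optimality, every term on the left of (2.1) is nonnegative. With $r$ and $\beta$ as in Section 2, we obtain $\ell(x)\le\beta\,\ell(x^*)$. □

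This class of instances is closed under changes of the lengths, so the rounding of Orlin et al. (2004) applies. Start from a solution of length $K$ at most twice the optimum, and round all lengths up to multiples of $\varepsilon K/(4|E|)$. Some optimal solution uses each edge at most twice, so the optimum grows by a factor of at most $1+\varepsilon$. Under any pivoting rule, iterative improvement stops after $O(|E|(n+1/\varepsilon))$ moves at a $(1+\varepsilon)^2$-approximate solution. An approximation scheme for this problem was first obtained by Klein (2006) from a subset spanner. The present argument needs no spanner.

**4.3. Higher Dimensions.** Without planarity we can still prove a guarantee for $N_k$, provided that $k$ grows polylogarithmically. For fixed dimension and accuracy, the search then takes quasi-polynomial time. The proof uses the shifted dissection and the patching idea of Arora (1998).

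**Theorem 4.2.** *For every $d\ge2$ there is a constant $\gamma_d$ with the following property. If $0<\varepsilon\le1$ and $k\ge\gamma_d(\varepsilon^{-1}\log n)^{d-1}$, then every tour $S$ through $n$ distinct points of $\mathbb R^d$ that is locally optimal with respect to $N_k$ satisfies $c(S)\le(1+\varepsilon)c(S^*)$.*

*Proof.* Implied constants depend only on $d$. If $k\ge2n$, every tour is a neighbor of $S$, so assume $k<2n$. Let $r$ be $k$ divided by a sufficiently large constant and rounded down. For large $\gamma_d$ we have $4\cdot3^d\le r\le n$.

Scale and translate the points so that they lie in $[0,1]^d$ and their bounding box has a side of length one. Put $\Lambda:=c(S)+c(S^*)\geq 4$.

*The dissection.* Shift $[-1,1]^d$ by a uniformly random vector in $(0,1)^d$. Divide it recursively into $2^d$ equal cubes, for $L=O(\log n)$ levels, until the *bottom cells* have side at most $n^{-3}$. Almost surely, no city lies on a grid hyperplane, and the edges of both tours cross these hyperplanes one at a time.

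For a cell $C$, let $s(C)$ be its side, and let $t(C)$ be the total number of times $S$ and $S^*$ cross its boundary. On each level, the expected sum of $s(C)t(C)$ is at most $2\sqrt d\,\Lambda$. We fix a shift with

$$\sum_C s(C)\,t(C)\le2\sqrt d\,L\Lambda.\tag{4.1}$$

Subdivide both tours where they cross the boundaries of bottom cells, and call the resulting segments *links*. We regard the subdivided tours as sharing no vertices except the cities. Call a cell *blocked* if $t(C)>r$ or if it is a bottom cell containing a city. All other cells are *free*.

Little of $S$ lies in blocked bottom cells. To see this, let $\sigma$ be the diameter of a bottom cell, and let $C$ be a bottom cell farther than $2\sigma$ from every city. Suppose that edges $a\to b$ and $u\to v$ of one of the tours meet $C$ at points $p$ and $p'$, and that their unit directions differ by at most $1$ in norm. Going back by $2\sigma$ from $p$ and $p'$ along these edges leads to points at most $3\sigma$ apart. Hence $|au|\le|ap|+|up'|-\sigma$, and similarly $|bv|\le|bp|+|vp'|-\sigma$. This contradicts 2-optimality.

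So each tour has at most $3^d$ edges meeting $C$, and $C$ is free. There are therefore $O(n)$ blocked bottom cells, and the links of $S$ in them have total length $O(n^2\sigma)=O(1/n)$.

*The exchanges.* Let $\Pi$ be a connected component of free cells in the dissection tree, with top cell $C_0$. Let $Q$ be the set of links in the bottom cells belonging to $\Pi$. Divide the remaining links into *zones*. One zone consists of the links outside $C_0$. In addition, each $C\in\Pi$ with a blocked child has a zone consisting of all links in its blocked children. All links at a city belong to a single zone.

A *port* of a zone is a vertex where a link of the zone meets a link outside it. A zone has an even number of ports. They lie on the boundaries of at most $2^d$ free cells, so there are at most $2^dr$ of them.

Any $j$ points in a $(d-1)$-dimensional cube of side $s$ lie on a closed polygon of length $O(sj^{1-1/(d-1)})$ (Few 1955). Thus the ports of a zone can be joined by a cycle, its *ring*, of length $O(sr^{1-1/(d-1)})$, where $s$ is the side of the cell defining the zone. Double every second edge of each ring.

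Let $W$ consist of these ring edges, the links of $S^*$ in $Q$, and the links of $S$ outside $Q$. A vertex that is a port of one zone has degree $1+3$ in $W$. A port of two zones has degree $6$ or $8$. Every other vertex has degree $0$ or $2$.

All cities lie in one component of $W$. This is clear if $S$ stays in one zone. Otherwise, $S$ joins each city to the ring of its zone. If several zones contain cities, following $S^*$ and replacing its passages through zones by paths on their rings connects those rings. Shortcutting an Euler tour of this component gives a tour $T_\Pi$.

*Width.* Let $C\in\Pi$. Say that an edge of $W$ belongs to $C$ if it is a link in $C$ or a ring edge of a zone inside $C$. Such edges meet the other edges of $W$ only at the at most $r$ vertices where the tours cross the boundary of $C$. These vertices have degree at most $8$. Hence $|\delta_{T_\Pi}(P\cap C)|\le4r$, while $|\delta_S(P\cap C)|\le r$.

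The Euler tour traverses each passage of $S$ through a zone without interruption. So the cities of a zone form $O(r)$ paths common to $S$ and $T_\Pi$. Merge them one at a time, path after path. Then, working upward through $\Pi$, build each set $P\cap C$ from the cities of its zone and the sets of its free children. Finally, merge $P\cap C_0$ with the cities outside $C_0$. Every set formed has a cut of size $O(r)$ in $S+T_\Pi$. By the choice of $r$, we have $T_\Pi\in N_k(S)$.

*Cost.* Charge the ring of the zone outside $C_0$ to the parent of $C_0$, which is blocked. (If $C_0$ is the root, this zone is empty.) Charge every other ring to a blocked child of its defining cell. Over all components $\Pi$, each blocked cell is charged at most $2^d+1$ times.

By (4.1), the sides of the cells with $t(C)>r$ sum to $O(L\Lambda/r)$. The sides of the other blocked cells sum to at most $n^{-2}$. All rings together therefore have length $O(Lr^{-1/(d-1)}\Lambda)$.

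Every link outside the blocked bottom cells belongs to the set $Q$ of exactly one component. Summing over the components and using local optimality, we obtain

$$0\le\sum_\Pi\bigl(c(T_\Pi)-c(S)\bigr)\le c(S^*)-c(S)+O\bigl(Lr^{-1/(d-1)}\bigr)\Lambda.$$

For large $\gamma_d$, the last term is at most $\varepsilon\Lambda/3$. This gives $c(S)\le(1+\varepsilon)c(S^*)$. □

We do not know whether some polynomially searchable, cost-independent neighborhood has locality gap arbitrarily close to $1$ in $\mathbb R^3$.
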